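# Reactive resource allocation in multi-start search: the price of ranking searches by their objective values

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $M$ threads that divide their time among independent runs of a local search, all started from one fixed distribution. Suppose that a scheme which knows the law of the runs reaches a target in expected time at most $T$. We determine, up to powers of $\log T$, the worst-case time needed without this knowledge. The answer depends on the *distortion* $\kappa\in[1,\infty]$, the largest factor by which the objective value misranks the Gittins indices (with deadline $2T$) of two runs of equal age. For every $M$, it is
$$T\cdot\inf_{m=1,2,\dots}T^{1/m}\kappa^{(m-1)/2}.$$
The upper bound is attained by one rule that only compares objective values, knows neither $T$ nor $\kappa$, and uses no communication between threads. The lower bound holds for deterministic descent methods and for all schemes that observe objective values, however their threads interact. For fixed $\kappa>1$ the optimal slowdown is $\exp(\sqrt{2\ln\kappa\ln T}+O(\log\log T))$. For $\kappa=1$ a second rule has slowdown $O(\log T)$, whereas successive halving can be polynomially slower. No Markov property is assumed.

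**Keywords** Multi-start search · Parallel algorithms · Reactive resource allocation · Restart strategies

## 1 Introduction and literature review

A multi-start method that works in real time must repeatedly decide what to do with unfinished searches. Sun and Garcia [1], building on [2], continue an incomplete search when its end-point is lower than every local minimum found so far. They also let threads interact so as not to repeat each other's work, and they show that these rules improve the rate of convergence. They set aside the optimal allocation of time, a bandit problem that may be as hard as the optimization itself, in favor of simple comparisons. Two questions remain. How close can comparisons of objective values come to the optimal allocation? And can interaction between threads close the gap?

We answer both questions in the worst case, up to logarithmic factors, when the runs are independent and the distribution of starting points is fixed. The benchmark knows the law of the runs and coordinates $M$ threads freely. The worth of an unfinished run is measured by its Gittins index, the best success probability per unit time that can still be obtained from it. Continuing low runs presumes that, at equal age, a lower value means a higher index. We let $\kappa$ be the largest factor by which this presumption fails. Every problem has such a number, possibly infinite.

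If the benchmark needs expected time at most $T$, we show that the best achievable slowdown is, up to powers of $\log T$,
$$\Psi(T,\kappa)=\inf_{m=1,2,\dots}T^{1/m}\kappa^{(m-1)/2},\tag{1}$$
with $\Psi(T,\infty)=T$. The main regimes are as follows.

| Distortion | Optimal worst-case slowdown |
|---|---|
| $\kappa=1$ | $O(\log T)$ |
| fixed $\kappa>1$ | $\exp(\sqrt{2\ln\kappa\ln T}+O(\log\log T))$ |
| $T^{1/3}\le\kappa\le T$ | $\sqrt{\kappa T}$, up to powers of $\log T$ |
| $\kappa\ge T$ | $T$, up to powers of $\log T$ |

A ranking that is right only up to a constant factor thus keeps the slowdown below every power of $T$, but above every power of $\log T$. None of the bounds depends on $M$.

Luby, Sinclair and Zuckerman [3] treated runs that reveal nothing until they succeed, a special case of $\kappa=1$. They proved that a logarithmic slowdown is sufficient and necessary. See [4] for several processors and [5] for randomized schedules. Restart rules that use observations were studied in [6]. Streeter [7] derived the optimal single-thread policy for a known law, related it to the index of Gittins [8], and examined experimentally how far model-free methods fall short of it.

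Among model-free methods, György and Kocsis [10] obtain at most a quadratic increase in effort relative to a search started in the right basin. Successive halving [11,12] and Hyperband [13] have guarantees in terms of gaps between limiting values and the speed of convergence to them. These guarantees do not compare with the optimal allocation. We know of no earlier result that quantifies this comparison by the quality of the ranking.

Several of our tools are borrowed. Charging a price per step to bound all policies follows Weber [9]. Discarding half of the runs whenever their age doubles is the schedule of [3,5]. Comparing a run with earlier runs of the same age is the idea of the median stopping rule [14]. The new ingredients are comparisons at *random* ages and the following accounting. If a valuable run is outranked at a random age, then its rivals look good for a sizeable share of the time. They are therefore productive themselves, at a rate smaller by at most $\kappa$. They may be displaced in turn, but each such generation uses up its own range of ages. Balancing $m$ generations gives (1).

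In Sect. 2 we introduce the single-thread rule and bound its success probability. In Sect. 3 we prove the upper and lower bounds for $M$ threads. Section 4 gives examples. Throughout, $\log$ is to base 2, and $c,C$ are positive absolute constants.

## 2 Single thread search in real time

A *run* draws a starting point from a fixed distribution and applies a local search to it. After each unit of computational time, or *step*, it reports an observation $Y_t$. Observations lie in a countable set, as they do in finite precision. A search that has terminated repeats its last observation.

A *history* $h=(Y_1,\dots,Y_t)$ has *age* $t$ and a real *score* $X(h)$, normally the current objective value. We consider only histories of positive probability. The run *succeeds* at a stopping time $\sigma\in\{1,2,\dots,\infty\}$ of the observations, for example when its value is first within a tolerance of the global minimum. A history of age $t$ is *open* if $\sigma>t$.

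A *problem* consists of the law of the observations, together with $X$ and $\sigma$. The law is arbitrary, subject to the following assumption.

**Assumption 1** Different runs are independent and identically distributed.

### 2.1 Basic single-thread computation

Fix an integer deadline $D\ge2$. The *index* of an open history of age $t<D$ is
$$G(h)=\sup_{t<\nu\le D}\frac{\Pr(\sigma\le\nu\mid h)}{\mathbb E[\nu\wedge\sigma-t\mid h]},$$
where $\nu$ ranges over stopping times. All other histories have index $0$. We write $G(\varnothing)$ for the index of a run not yet started.

**Definition 1** The *distortion* $\kappa_D$ is the least $\kappa\ge1$ such that, for all open histories $h,h'$ of equal age,
$$X(h)\le X(h')\quad\Longrightarrow\quad G(h')\le\kappa\,G(h).\tag{2}$$
If there is no such number, $\kappa_D=\infty$.

Condition (2) says nothing about the size of the indices or about runs of different ages. Our rules never compute an index.

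For a price $q>0$ per step, define the *profit* $W=W^q$ backwards in age. Put $W(h)=1$ if $h$ contains a success by age $D$. Put $W(h)=0$ for all other histories of age at least $D$. Otherwise put
$$W(h)=\max\{0,\ \mathbb E[W(h,Y_{t+1})\mid h]-q\}.\tag{3}$$
Write $W_t$ and $G_t$ for the values along a run. Then $0\le W_t\le1$, and $W_t=\mathbf 1\{\sigma\le D\}$ for $t\ge D$.

**Lemma 1** *An open history with $W(h)>0$ has $G(h)\ge q$. Moreover, for all $t\ge0$,*
$$\mathbb E[W_{t+1}\mid Y_1,\dots,Y_t]\ge W_t+q\,\mathbf 1\{G_t\ge q\}.\tag{4}$$

*Proof* Let $h$ be open of age $t<D$. By backward induction, the second entry of the maximum in (3) equals
$$\max_{t<\nu\le D}\big\{\Pr(\sigma\le\nu\mid h)-q\,\mathbb E[\nu\wedge\sigma-t\mid h]\big\}.$$
The expected durations lie in $[1,D]$, so this is nonnegative exactly when $G(h)\ge q$. In that case (4) is an equality. Otherwise $W(h)=0$ and (4) is immediate. After any other history $W$ stays constant, and it is zero if that history is open. □

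### 2.2 Reacting to incomplete searches

Fix an integer $K\ge1$. Divide the ages into *rungs* $I_k=\{2^k,\dots,2^{k+1}-1\}$, for $0\le k<K$. Given thresholds $\theta_t$, a *tested run* proceeds as follows.

1. For each $k$, independently draw a uniform age $U_k\in I_k$ and toss a fair coin.
2. At age $U_k$, discard the run if the coin shows tails and its score is at least $\theta_{U_k}$.
3. Stop the run at age $2^K$ if it has not been discarded.

The thresholds come from a *calibration*, carried out for $k=0,\dots,K-1$ in turn.

1. Launch runs, subject to the tests of the earlier rungs, until $K$ of them have reached age $2^k$. These are the *reference runs* of rung $k$.
2. Continue them through $I_k$ without a test.
3. For $t\in I_k$, let $\theta_t$ be the lowest of their scores at age $t$.

Scores reported after a success cannot affect the time of the first success. In analyzing this rule we therefore give the score $+\infty$ to histories that are not open.

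Let $\zeta$ be the final age of a tested run. Let $E_k=\{\zeta\ge2^k\}$, and let $\pi_k$ be its probability given the calibration. The coins ensure that $\pi_{k+1}\ge\pi_k/2$, and $\pi_0=1$.

Let $\mathcal H_k$ be the information from the calibration of the rungs before $k$. It determines $\pi_k$. Given $\mathcal H_k$, the reference runs of rung $k$ are independent, and each has the law of a run conditioned on $E_k$.

**Lemma 2** *The calibration takes at most $K^22^K$ steps in expectation. Averaged over the calibration, $\mathbb E\zeta\le4K$.*

*Proof* We have $\zeta\wedge2^k\le1+\sum_{i<k}2^i\mathbf 1_{E_i}$. By Wald's identity, bringing one run to age $2^k$ has expected cost at most
$$\Big(1+\sum_{i<k}2^i\pi_i\Big)\Big/\pi_k\le(k+1)2^k.$$
The calibration thus costs at most $K\sum_{k<K}(k+2)2^k=K^22^K$ in expectation.

By exchangeability, a run conditioned on $E_k$ is strictly below all $K$ reference runs at age $U_k$ with probability at most $1/(K+1)$. Hence
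$$\mathbb E[\pi_{k+1}\mid\mathcal H_k]\le\frac{\pi_k}{2}\Big(1+\frac1{K+1}\Big).$$
It follows that $\mathbb E\pi_k\le e2^{-k}$ and $\mathbb E\zeta\le1+eK\le4K$. □

Now condition on the calibration. Define
$$w_k(q)=\mathbb E\big[W^q_{2^k};\ \zeta\ge2^k\wedge\sigma\big],\qquad a_k(q)=2^{-k}\sum_{t\in I_k}\Pr(G_t\ge q\mid E_k).$$
Let $b_k(q)$ be the fraction of ages in $I_k$ at which some reference run has index at least $q$. In particular $b_k(0)=1$. The quantity $a_k(q)$ is determined by $\mathcal H_k$, and a union bound gives
$$\mathbb E[b_k(q)\mid\mathcal H_k]\le Ka_k(q).\tag{5}$$

The next lemma says that profit at price $q$ is lost only in the presence of rivals that are productive at price $q/\kappa$.

**Lemma 3** *If $\kappa_D\le\kappa\le\infty$, then for $0\le k<K$,*
$$w_{k+1}(q)\ge\Big(1-\frac{b_k(q/\kappa)}2\Big)w_k(q)+\frac q2\,a_k(q).\tag{6}$$

*Proof* Let $A=\{\zeta\ge2^k\wedge\sigma\}$ and $A'=\{\zeta\ge2^{k+1}\wedge\sigma\}$. The event $A$ contains $E_k$. It depends only on the first $2^k$ observations and on the random choices for earlier rungs. We condition on the coin and test age of rung $k$.

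If the coin shows heads, then $A'=A$. Summing (4) over $I_k$ gives
$$\mathbb E[W_{2^{k+1}};A]\ge w_k+q\,2^k\pi_ka_k\ge w_k+qa_k.$$

Suppose that the coin shows tails and that $U_k=t$ is an age at which no reference run has index at least $q/\kappa$. We claim that $A\cap\{W_t>0\}\subseteq A'$. If $\sigma\le t$, then $A$ implies $\zeta\ge\sigma$, because the test of rung $k$ does not occur before age $t$. If $\sigma>t$, then $G_t\ge q$ by Lemma 1. By (2), the run has a strictly lower score than every open reference run. The other reference runs have score $+\infty$, so the run passes the test. This proves the claim.

Since $W$ is a submartingale, in this case
$$\mathbb E[W_{2^{k+1}};A']\ge\mathbb E[W_t;A]\ge w_k.$$
This case has probability $(1-b_k(q/\kappa))/2$. The remaining case contributes a nonnegative amount, and averaging gives (6). □

**Theorem 1** *Suppose that $G(\varnothing)\ge\rho>0$, $\kappa_D\le\kappa$, and $K\ge L:=\lceil\log D\rceil$. With probability at least $3/4$ over the calibration, the success probability $p$ of a tested run satisfies*
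$$p\ge\frac{\rho}{900\,KL\,\Psi(D,\kappa)}.$$

*Proof* Choose $m$ with $D^{1/m}\kappa^{(m-1)/2}\le2\Psi(D,\kappa)$. If $\kappa=\infty$, take $m=1$ and read $\kappa^0$ as $1$. We use the prices $q_j=\rho\kappa^{-j}$, for $0\le j<m$. By Lemma 1,
$$w_0(q_j)\ge q_j,\qquad w_L(q_j)=\Pr(\sigma\le D\wedge\zeta)\le p.$$

Set $k_0=-1$ and $k_m=L-1$. For $0<j<m$, let $k_j$ be the largest $k\in\{0,\dots,L-1\}$ such that
$$\sum_{i=k}^{L-1}b_i(q_j)\ge1,$$
and let $k_j=-1$ if there is none. Lowering the price can only increase $b_i$, so $k_0\le k_1\le\dots\le k_m$. Put $\alpha_j=\sum_{i=k_j}^{L-1}a_i(q_j)$ if $k_j\ge0$, and $\alpha_j=1$ otherwise.

Apply (6) at price $q_j$. Each factor $1-b_i(q_j/\kappa)/2$ is at least $1/2$. The factors with $k_{j+1}<i<L$ have product at least $1/2$, since the corresponding $b_i$ sum to less than $1$. Therefore
$$\prod_{k_j<i<L}\Big(1-\frac{b_i(q_j/\kappa)}2\Big)\ge\frac12\,2^{-(k_{j+1}-k_j)}.$$
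Iterate (6). If $k_j\ge0$, keep only the terms $q_ja_i/2$ with $i\ge k_j$. If $k_j=-1$, keep only the initial term $w_0(q_j)$. In both cases,
$$p\ge\frac{q_j\alpha_j}{4}\,2^{-(k_{j+1}-k_j)}.$$
The differences $k_{j+1}-k_j$ sum to $L$. Taking the geometric mean over $j$ gives
$$p\ge\frac\rho4\,\kappa^{-(m-1)/2}\,2^{-L/m}\Big(\prod_{j<m}\alpha_j\Big)^{1/m}.\tag{7}$$

It remains to bound the $\alpha_j$ from below. Fix $j$ and $0<x\le1$, and omit the argument $q_j$. If $\alpha_j<x$, then for some $k\in\{0,\dots,L-1\}$,
$$\sum_{i=k}^{L-1}b_i\,\mathbf 1\{a_k+\dots+a_i<x\}\ge1.$$
The $i$th indicator is determined by $\mathcal H_i$. By (5), the sum has expectation at most $Kx$. Markov's inequality and a union bound over $k$ give $\Pr(\alpha_j<x)\le KLx$.

The positive part of $\ln(1/(KL\alpha_j))$ therefore has expectation at most $\int_0^\infty e^{-u}du=1$. With probability at least $3/4$, its average over $j$ is at most $4$. The geometric mean in (7) is then at least $e^{-4}/(KL)$. The result follows from $2^{L/m}\le2D^{1/m}$ and $16e^4<900$. □

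## 3 Multi-thread search in real time

In each round, an *$M$-thread scheme* advances at most $M$ distinct runs, new or paused, by one step. Its choices may depend on all earlier observations and scores from all threads, and on independent random numbers. Let $\tau$ be the first round in which a run succeeds.

For an integer $T\ge2$, let $\mathcal P_M(T,\kappa)$ be the class of problems such that

- some $M$-thread scheme, possibly tailored to the problem, has $\mathbb E\tau\le T$, and
- $\kappa_{2T}\le\kappa$.

**Lemma 4** *For a problem in $\mathcal P_M(T,\kappa)$ and the deadline $D=2T$, we have $G(\varnothing)\ge\rho:=1/(2MT)$.*

*Proof* Suppose not. Then $W^\rho(\varnothing)=0$. Take a scheme with $\mathbb E\tau\le T$, and let $\Phi_n$ be the sum of $W^\rho$ over its runs after $n$ rounds. Thus $\Phi_0=0$.

Up to round $\tau\wedge D$, the scheme advances only open runs of age less than $D$. By (3), each step raises the conditional expectation of $\Phi$ by at most $\rho$. Hence
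$$\Pr(\tau\le D)\le\mathbb E\Phi_{\tau\wedge D}\le\rho M\,\mathbb E\tau\le\tfrac12.$$
But Markov's inequality gives $\Pr(\tau>2T)\le T/(2T+1)<1/2$, a contradiction. □

### 3.1 Reactive resource allocation without communication

Each thread independently executes phases $K=1,2,\dots$. Phase $K$ consists of 32 blocks of $137K^22^K$ rounds. In each block the thread does the following.

1. It performs a fresh calibration with parameter $K$.
2. It launches tested runs, one after another.
3. When the block ends, it abandons any unfinished work.

This scheme uses only comparisons of scores. It does not depend on $T$, $\kappa$, $M$ or the target.

**Theorem 2** *For all $M\ge1$, $T\ge2$, $\kappa\in[1,\infty]$ and every problem in $\mathcal P_M(T,\kappa)$, this scheme satisfies*
$$\mathbb E\tau\le C\,T\,\Psi(T,\kappa)\log^3T.$$

*Proof* Write $\Psi=\Psi(T,\kappa)$ and $L=\lceil\log 2T\rceil$. Let $K^*$ be the least integer with $2^{K^*}\ge1800\,TL\Psi$. Since $1\le\Psi\le T$, we have $L\le K^*=O(\log T)$.

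Consider one block of a phase $K\ge K^*$. By Lemmas 2 and 4, Theorem 1 and Markov's inequality, the following hold together with probability at least $1-\frac18-\frac18-\frac14=\frac12$:

- the calibration takes at most $8K^22^K$ steps;
- given the calibration, the mean of $\zeta$ is at most $32K$;
- $p\ge1/(3600\,MTKL\Psi)$.

The last bound uses $\Psi(2T,\kappa)\le2\Psi$. Fix such a calibration and let $n=K2^K$, so that $np\ge1/(2M)$.

Let $i\le n$ satisfy $(i-1)p\le1/2$. The first $i-1$ tested runs all fail with probability at least $1/2$. They take more than $128K^22^K$ steps with probability at most $1/4$. The $i$th run is independent of them and takes at most $2^K$ steps. So with probability at least $p/4$, it is the first tested run to succeed and does so within the block.

These events are disjoint, and there are at least $\min\{n,1/(2p)\}$ of them. The block therefore succeeds with probability at least
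$$\tfrac12\cdot\tfrac14\min\{np,\tfrac12\}\ge\frac1{16M}.$$

A phase contains $32M$ independent blocks. Each phase $K\ge K^*$ thus fails with probability at most $e^{-2}$, independently of earlier phases. From $K^*$ on, the duration of a phase grows by a factor of at most $3<e^2$. Summing the geometric series gives $\mathbb E\tau=O((K^*)^22^{K^*})=O(T\Psi\log^3T)$. □

### 3.2 Analysis of arbitrary interactive schemes

We now show that interaction cannot improve the worst case of Theorem 2 by more than logarithmic factors.

**Theorem 3** *Let $M\ge1$, $T\ge2$ and $\kappa\in[1,\infty]$. For every $M$-thread scheme, even one that knows $T$ and $\kappa$, there is a problem in $\mathcal P_M(T,\kappa)$ on which*
$$\mathbb E\tau\ge c\,T\,\Psi(T,\kappa)/\log^2T.$$
*The problem has $\kappa_D\le\kappa$ for every $D$. Its observations and scores are the objective values of a deterministic descent method with a random start.*

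*Proof* Write $\Psi=\Psi(T,\kappa)$. We may assume $\kappa\le T$, since $\Psi=T$ for all $\kappa\ge T$. If $\Psi<4$, or if $T$ is below an absolute constant, use the problem in which all runs have the same values and succeed at age $T$.

Otherwise $\kappa>1$, and some $m$ attains the infimum in (1). Comparing its term with the neighboring terms gives
$$\kappa^{m-1}\le\Psi\le\kappa^m.\tag{8}$$
Hence $4\le\Psi\le T^{2/m}$, so $m\le\log T$. Also $\kappa\ge e^{1/m}$, so $\lambda:=\kappa/(1+1/m)\ge1$.

*Construction.* Put
$$d=\lfloor T/6\rfloor,\qquad r=\lfloor d/(2m)\rfloor,\qquad s_j=\lambda^{-j}/M\quad(0\le j\le m).$$
For large $T$ we have $r\ge d/(4m)$. Also $s_j\le e\kappa^{-j}/M$.

Let $x_0=1$ and $x_{j+1}=x_j\Psi\kappa^{-j}$ for $j<m$. By (8) this sequence is nondecreasing, and $x_m=T$. Set $t_j=\lceil x_j/24\rceil$, $t_{-1}=0$ and $t_{m+1}=t_m$. Then $t_0=1$ and $t_m\le d/2$. Since $x_j/24\le t_j\le x_j$,
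$$s_j\,\frac{t_j}{t_{j+1}}\le\frac{24e}{M\Psi}\quad(j<m),\qquad s_m\le\frac e{M\Psi}.\tag{9}$$

Let $N$ be a large multiple of $r$, and let $\mathcal A\subseteq\{0,\dots,N-1\}$ have $N/r$ elements. At each step $t<d$, a run receives an independent uniform *tag* $\xi_t\in\{0,\dots,N-1\}$. The run has *type* $j\in\{0,\dots,m\}$ if its first tag in $\mathcal A$ occurs at a step in $(t_{j-1},t_j]$. A run of type $j$ succeeds at age $d$ with probability $s_j$, decided by an independent coin. There are no other successes.

The type $j$ is *displayed* from age $t_{j+1}$ on. That is, put $c_t=j$ if the run has type $j$ and $t\ge t_{j+1}$, and put $c_t=m+1$ otherwise. The observation and score are
$$Y_t=(d-t)(m+2)+c_t+\xi_t/N\qquad(t<d).$$
From age $d$ on, the value is $0$ after a success and $1$ otherwise. The values decrease strictly until age $d$. If the starting point encodes the tags and the final coin, the run is a deterministic descent.

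*An informed scheme.* A scheme that knows $\mathcal A$ recognizes type $0$ after one step. It works in blocks of $2d$ rounds. Each thread tries up to $d$ new runs and completes the first one of type $0$. It finds one with probability at least $1/2$, so it succeeds with probability at least $1/(2M)$. A block succeeds with probability at least $1-e^{-1/2}>1/3$. Thus $\mathbb E\tau\le6d\le T$.

*The distortion.* All indices vanish if $D<d$ or $t\ge d$, so let $1\le t<d\le D$. A run whose tags already give it type $j$ has index $s_j/(d-t)$.

Suppose that $t_j\le t<t_{j+1}$. A run that has no type yet has index at most $s_{j+1}/(d-t)$. One may advance it by one step and complete it if it acquires a type. Its index is therefore at least
$$\frac{s_{j+1}}{r+d-t-1}\ge\frac{s_{j+1}}{(1+1/m)(d-t)}=\frac{s_j}{\kappa(d-t)}.$$
At this age the types below $j$ are displayed. They are ranked first, in the order of their indices. All remaining runs have indices between $s_j/(\kappa(d-t))$ and $s_j/(d-t)$. Hence (2) holds.

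For $t\ge t_m$ all types are displayed. Runs without a type have index $0$ and are ranked last, so (2) holds again.

*An arbitrary scheme.* Choose $\mathcal A$ uniformly at random, and consider the first $S$ rounds. Write $\mathcal A$ as the inverse image of a fixed set under a uniform permutation. At most $MS$ tags are drawn. The sequence of pairs formed by a tag and its image is within total variation distance $(MS)^2/N$ of a sequence of independent uniform pairs. Indeed, the two can be coupled to agree unless a coordinate repeats.

For large $N$ this error is at most $1/4$. We may therefore analyze the model in which each step is declared to lie in $\mathcal A$ independently with probability $1/r$, regardless of its tag. In that model only $c_t$ carries information before age $d$.

Let $j<m$. A run of type $j$ must reach age $t_{j+1}$ before it succeeds, and at most $MS/t_{j+1}$ runs reach that age. Just before a run is advanced to that age, the scheme has at most identified or excluded some types below $j$. The conditional probability of type $j$ is thus at most $t_j/r$. The conditional probability of type $j$ and a favorable final coin is at most $s_jt_j/r$.

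For type $m$, at most $MS/d$ runs are advanced to age $d$. Each gives a success of that type with conditional probability at most $s_m$. By (9),
$$\Pr(\tau\le S)\le\sum_{j<m}\frac{MS}{t_{j+1}}\cdot\frac{s_jt_j}{r}+\frac{MS}{d}\,s_m\le\frac{264\,m^2S}{d\,\Psi}.$$

Take $S=\lfloor d\Psi/(1056m^2)\rfloor$. Including the coupling error, $\Pr(\tau\le S)\le1/2$ on average over $\mathcal A$, and hence for some fixed $\mathcal A$. For that problem,
$$\mathbb E\tau\ge\frac{S+1}2\ge\frac{d\,\Psi}{2112\,m^2}.$$
Since $m\le\log T$, the theorem follows. □

**Corollary 1** *Let $R_M(T,\kappa)$ be the infimum over $M$-thread schemes of the supremum of $\mathbb E\tau/T$ over $\mathcal P_M(T,\kappa)$. Then*
$$\frac{c\,\Psi(T,\kappa)}{\log^2T}\le R_M(T,\kappa)\le C\,\Psi(T,\kappa)\log^3T.$$
*For fixed $1<\kappa<\infty$ and $T\to\infty$, uniformly in $M$,*
$$\ln R_M(T,\kappa)=\sqrt{2\ln\kappa\ln T}+O(\log\log T).$$
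*Moreover, $R_M(T,\kappa)=T^{o(1)}$ if and only if $\kappa=T^{o(1)}$.*

*Proof* The first statement combines Theorems 2 and 3. For $1<\kappa<\infty$, the inequality of arithmetic and geometric means and the choice $m=\lceil\sqrt{2\ln T/\ln\kappa}\,\rceil$ give
$$\sqrt{2\ln\kappa\ln T}-\tfrac12\ln\kappa\le\ln\Psi(T,\kappa)\le\sqrt{2\ln\kappa\ln T}.$$
Together with $\Psi(T,\kappa)\ge\min\{T,\sqrt\kappa\}$, this gives the other statements. □

### 3.3 Exact rankings

When $\kappa=1$, one logarithm suffices. We use knockout matches at random ages. Define a random *champion* $C_t$ of age $t$ recursively.

1. $C_1$ is a new run after one step.
2. To produce $C_{t+1}$, first produce $C_t$. With probability $1/t$, also produce an independent copy of $C_t$ and keep the run with the lower score, breaking ties in favor of the first.
3. Advance the run that was kept by one step.

In phase $K=1,2,\dots$, the threads jointly produce $12M$ independent champions of age $2^K$. They toss the coins in advance and execute the required steps in order of age.

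**Theorem 4** *For all $M\ge1$, $T\ge2$ and every problem in $\mathcal P_M(T,1)$, this scheme satisfies $\mathbb E\tau\le CT\log T$.*

*Proof* Take $D=2T$, $\rho=1/(2MT)$ and $W=W^\rho$. This time we give successful histories the score $-\infty$. Call a history *live* if it is successful or has index at least $\rho$. Only live histories have $W>0$. By (2), a live history beats any history of the same age that is not live.

Let $w_t=\mathbb EW(C_t)$, and let $\ell_t$ be the probability that $C_t$ is live. The winner of a match has expected profit at least $2w_t(1-\ell_t)$. The run kept in step 2 is live with probability at least $\ell_t$. For $t<D$, it is already successful with probability at most $w_{t+1}$. Thus (4) gives
$$(1+\rho)w_{t+1}\ge\Big(1+\frac{1-2\ell_t}{t}\Big)w_t+\rho\ell_t.$$
The coefficient of $w_t$ is nonnegative, and $w_1\ge\rho$ by Lemmas 1 and 4. Induction yields
$$w_t\ge\frac{\rho t}{2}(1+\rho)^{1-t}\qquad(t\le D).$$
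In particular, producing $C_D$ gives a success with probability at least $w_D\ge1/(2eM)$.

Producing an older champion includes producing a copy of $C_D$. Each phase with $2^K\ge D$ therefore fails with probability at most $e^{-6/e}<e^{-2}$.

The expected number $n_t$ of steps used for $C_t$ satisfies $n_{t+1}=(1+1/t)n_t+1$. Hence $n_t=t\sum_{i\le t}1/i$. Steps of equal age can be executed in parallel, so phase $K$ lasts at most $12n_{2^K}+2^K=O(K2^K)$ rounds in expectation. The phases are independent, and summing over them proves the theorem. □

*Remark* The order $T\log T$ cannot be improved, even for one thread and runs that reveal nothing [3]. The proof uses (2) only to separate indices at least $\rho$ from indices below $\rho$. It therefore applies whenever, at each age, the open histories with index at least $\rho$ have lower scores than the other open histories.

## 4 Examples

### 4.1 Monotone searches and their perturbations

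Suppose that the observations are objective values forming a Markov chain, possibly inhomogeneous in time, and that success means reaching a given level. Suppose also that a lower current value makes the next value stochastically lower. Backward induction in (3) shows that both entries of the maximum are nonincreasing in the current value, for every $q$. By the proof of Lemma 1, the index is nonincreasing too. Hence $\kappa_D=1$ for all $D$.

Now change the law of the runs by any density with values in $[1/a,a]$. This happens, for example, when the density of starting points is changed by at most a factor $a$. The Markov property may be lost. However, each index is a supremum of ratios of expectations of nonnegative variables, so it changes by at most a factor $a^2$. The new problem has $\kappa_D\le a^4$. For fixed $a$, Theorem 2 gives a slowdown of $T^{o(1)}$.

### 4.2 Successive halving

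A *bracket* of successive halving starts a group of runs. It keeps the better half at each of the ages $2^u,\dots,2^{v-1}$, once all its remaining runs have reached that age. It stops the survivors at age $2^v$. Hyperband with ratio two executes a fixed sequence of such brackets. Their fixed comparison ages can be costly even when the ranking is exact.

**Proposition 1** *For every $M$ and arbitrarily large $T$, there is a problem in $\mathcal P_M(T,1)$ on which every sequence of brackets, scheduled in advance, has $\mathbb E\tau\ge cT^{4/3}$.*

*Proof* Let $d\ge4$ be a power of four, and put $s=1/M$. A run is *good* with probability $d^{-3/2}$, and its first observation reveals this. Every run succeeds at step $d+1$ with probability $2s/d$. A good run that is still open succeeds at step $2d$ with probability $s$. Good runs have lower scores than the others at every age except $d$, when they have higher scores.

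A good run never has a smaller index than another open run of its age. At age $d$ the indices are equal, because $s/(d-1)\le2s/d$. Hence $\kappa_D=1$ for all $D$. Looking for a good run and completing it, in blocks of $2d^{3/2}$ rounds, gives $\mathbb E\tau\le T:=6d^{3/2}$, as in the proof of Theorem 3.

Suppose that a bracket halves $n$ runs at age $d$. It started at most $nd$ runs, of which $Z$ were good. The number of good runs that survive this halving is at most
$$(Z-n/2)_+\le Z(Z-1)/n.$$
The right side has expectation at most $n/d$. The bracket thus yields at most $3sn/d$ successes in expectation.

A bracket whose first halving comes later, or which never halves, also yields at most $3s/d$ expected successes per run reaching age $d$. A bracket that stops by age $d$ yields none.

At most $MS/d$ runs reach age $d$ in $S$ rounds. Therefore $\Pr(\tau\le S)\le3S/d^2$, and $\mathbb E\tau\ge d^2/12$. □

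## 5 Conclusions

For independent runs from a fixed distribution, the worst-case cost of not knowing their law is governed by how well the objective value ranks runs of equal age. This cost is $\Psi(T,\kappa)$ up to logarithmic factors, for every number of threads. It is attained by a rule close in spirit to that of [1]: protect a search that is lower than a few earlier ones, making the comparison at a random age. Communication between threads improves the worst case by at most a factor $O(\log^5T)$.

This last conclusion concerns the allocation of time. The interaction studied in [1,2] also changes the distribution of starting points, and gains from doing so are not bounded by our results. The exact power of $\log T$ in Corollary 1 remains open.
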